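# A Short Proof of the Riccati and LMI Characterizations of (γ,δ)-Similarity for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pirastehzad, van der Schaft, and Besselink showed that (γ,δ)-similarity of two stable continuous-time linear systems is equivalent to the existence of a positive semi-definite stabilizing solution of an algebraic Riccati equation, and to the feasibility of either of two linear matrix inequalities. We give a short, self-contained proof of all three equivalences under the original assumptions. One application of the Cauchy–Schwarz inequality shows that similarity makes a certain operator on $\mathcal L_2$ coercive. The inverse of this operator yields the Riccati solution explicitly, and the matrix inequalities follow by elementary algebra. The proof needs no min–max problem, differential Riccati equation, frequency-domain argument, or Kalman–Yakubovich–Popov lemma.

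## I. Introduction

Replacing a component by a simpler one, or checking it against a specification, calls for a way of comparing dynamical systems. Simulation relations [2] ask that trajectories be matched exactly, and approximate simulation [3] allows a uniformly bounded error. The notion of (γ,δ)-similarity, introduced by Pirastehzad, van der Schaft, and Besselink [1], measures the error in the $\mathcal L_2$ norm instead. Their main result is that, for stable linear systems, this notion is characterized by an algebraic Riccati equation (ARE) [1, Theorem 1] and by linear matrix inequalities (LMIs) [1, Theorems 2 and 3].

The difficult direction is necessity. Similarity only promises that each external signal admits *some* matching disturbance, which may depend on the entire future of that signal. From this promise one has to produce a matrix. The proof in [1] adapts the full-information $H_\infty$ theory of [4, Chapter 13] and [5, Chapter 6]. It bounds the value of a finite-horizon game, solves a differential Riccati equation, and lets the horizon grow. A further estimate on worst-case signals shows that the limit is stabilizing. The LMIs are then reached through Parseval's theorem, the Kalman–Yakubovich–Popov (KYP) lemma, and Finsler's lemma.

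As noted in [1], the equivalence of open-loop and feedback choices is also covered by [6, Theorem 3.1], but citing that theorem only moves the work elsewhere. The infinite-horizon arguments of [6], [7] first minimize over the control, then maximize over the disturbance, and then analyze the optimality conditions. The argument of [8] uses an auxiliary $H_2$ Riccati equation and a mixed Hankel–Toeplitz operator. These theories also cover unstable plants, which the definition of (γ,δ)-similarity excludes.

The aim of this paper is to prove the characterizations of [1], at full strength, without solving any optimization problem. The proof has three steps.

First, we test the definition on a signal generated by the adjoint system. The unknown matching disturbance drops out by the Cauchy–Schwarz inequality, and what remains says that an explicit operator $\mathcal M$ is coercive.

Second, we show that $P=\mathcal O^*\mathcal M^{-1}\mathcal O$, with $\mathcal O$ the observability operator, is a stabilizing solution of the ARE. Symmetry and positive semi-definiteness are visible in the formula. The equation and the stability property come together from one use of time invariance.

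Third, we pass from the ARE to the LMIs by a small perturbation, and from the LMIs back to similarity by completing a square. Since the implications form a cycle, the ARE needs no sufficiency proof of its own.

The ingredients have precedents. The first step is in essence the easy half of Douglas's lemma [9], and the resulting inequality has the form of Leech's criterion [10]. Half-line inequalities for the adjoint system also underlie the behavioral approach to $H_\infty$ control [11]. The time-invariance argument is the classical decoupling of an optimality system, as in [12], and the perturbation in the third step is standard.

The closest work known to us is that of Frazho, ter Horst, and Kaashoek [13, Theorem 1.1], who characterize strict positivity of a discrete-time Leech operator by a Riccati equation. They pass through a frequency-domain inequality to an auxiliary Toeplitz operator. They then quote the theorem that positivity of this Toeplitz operator yields a stabilizing solution, given by a formula of the same shape as ours [13, Remark 1.3]. Finally, they add a coupling condition involving two Gramians. Our simplification is to apply the decoupling argument directly to $\mathcal M$. This removes the Toeplitz operator, the Gramians, the coupling condition, and the appeal to an existence theorem.

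Section II recalls the definition, and Section III contains the whole proof. Section IV carries out the construction in an example, and Section V concludes.

*Notation.* We write $\mathcal L_2$ for the real Hilbert space of square-integrable vector-valued functions on $[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Matrices act on such functions pointwise. For $Q\succ0$, we set $|w|_Q^2=w^TQw$ and $\|w\|_Q^2=\langle w,Qw\rangle$. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote vertical and block-diagonal stacking. A bounded self-adjoint operator $\mathcal M$ is *coercive* if $\langle v,\mathcal Mv\rangle\ge c\|v\|^2$ for some $c>0$ and all $v$. In that case $\big\|I-\mathcal M/\|\mathcal M\|\big\|<1$, so $\mathcal M$ has a bounded inverse, which is again self-adjoint and nonnegative.

## II. (γ,δ)-Similarity

For $i=1,2$, let

$$
\boldsymbol\Sigma_i:\qquad \dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i \tag{1}
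$$

be a finite-dimensional system with input $u_i$, disturbance $d_i$, and output $y_i$. The two inputs have equal dimension, as do the two outputs. As in [1], **the matrices $A_1$ and $A_2$ are assumed to be Hurwitz**. No controllability, observability, or rank condition is imposed.

**Definition 1** ([1, Definition 1]). Let $\gamma,\delta>0$. We call $\boldsymbol\Sigma_2$ *(γ,δ)-similar* to $\boldsymbol\Sigma_1$, and write $\boldsymbol\Sigma_1\preccurlyeq_{\gamma,\delta}\boldsymbol\Sigma_2$, when there are $\varepsilon,\eta,\mu>0$ with the following property. For all $u_1,u_2,d_1\in\mathcal L_2$, some $d_2\in\mathcal L_2$ makes the outputs from zero initial states satisfy

$$
\begin{aligned}
\|y_1-y_2\|^2\le{}&\gamma\|u_1-u_2\|^2+(\delta-\varepsilon)\big(\|u_1\|^2+\|u_2\|^2\big)\\
&+(\mu-\varepsilon)\|d_1\|^2-\eta\|d_2\|^2 .
\end{aligned}\tag{2}
$$

## III. Characterization

Fix $\gamma,\delta>0$. With $x=\operatorname{col}(x_1,x_2)$, $w=\operatorname{col}(u_1,u_2,d_1)$, and $y=y_1-y_2$, the two systems combine into

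$$
\dot x=Ax+Bd_2+Ew,\qquad y=\bar Cx,\qquad x(0)=0, \tag{3}
$$

where

$$
\begin{gathered}
A=\operatorname{diag}(A_1,A_2),\qquad B=\operatorname{col}(0,E_2),\qquad \bar C=\begin{bmatrix}C_1&-C_2\end{bmatrix},\\
E=\begin{bmatrix}\bar E&\hat E\end{bmatrix},\qquad \bar E=\operatorname{diag}(B_1,B_2),\qquad \hat E=\operatorname{col}(E_1,0).
\end{gathered}
$$

Given $\eta,\mu>0$, define the positive definite matrices

$$
\bar Q=\begin{bmatrix}(\gamma+\delta)I&-\gamma I\\-\gamma I&(\gamma+\delta)I\end{bmatrix},\qquad Q=\operatorname{diag}(\bar Q,\mu I),
$$

and the symmetric matrix

$$
S=EQ^{-1}E^T-\eta^{-1}BB^T .
$$

The property required in Definition 1 then reads

$$
\forall w\in\mathcal L_2\ \ \exists d_2\in\mathcal L_2:\qquad \|y\|^2+\eta\|d_2\|^2\le\|w\|_Q^2-\varepsilon\|w\|^2. \tag{4}
$$

Since $A$ is Hurwitz, the formulas

$$
(\mathcal Tf)(t)=\int_0^te^{A(t-s)}f(s)\,\mathrm ds,\qquad \mathcal G=\bar C\mathcal T,\qquad (\mathcal O\xi)(t)=\bar Ce^{At}\xi
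$$

define bounded operators $\mathcal T,\mathcal G$ between $\mathcal L_2$ spaces and $\mathcal O:\mathbb R^n\to\mathcal L_2$, where $n$ is the dimension of $x$. By Fubini's theorem,

$$
(\mathcal G^*v)(t)=\int_t^\infty e^{A^T(s-t)}\bar C^Tv(s)\,\mathrm ds,\qquad (\mathcal G^*v)(0)=\mathcal O^*v. \tag{5}
$$

Differentiation shows that $\lambda=\mathcal G^*v$ solves

$$
\dot\lambda=-A^T\lambda-\bar C^Tv. \tag{6}
$$

It is the only solution of (6) in $\mathcal L_2$, because $-A^T$ has all its eigenvalues in the open right half-plane.

The proof is built on the bounded self-adjoint operator

$$
\mathcal M=I-\mathcal GS\mathcal G^*. \tag{7}
$$

Our first lemma eliminates the quantifier over $d_2$.

**Lemma 1.** *If (4) holds for some $\varepsilon>0$, then $\mathcal M$ is coercive.*

*Proof.* Choose $\theta\in(0,1)$ with $(1-\theta^2)Q\preceq\varepsilon I$. The right-hand side of (4) is then at most $\theta^2\|w\|_Q^2$. Given $v\in\mathcal L_2$, put

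$$
\lambda=\mathcal G^*v,\qquad w=Q^{-1}E^T\lambda,\qquad \rho=\big(\|v\|^2+\eta^{-1}\|B^T\lambda\|^2\big)^{1/2},
$$

and let $d_2$ be supplied by (4) for this $w$. From $y=\mathcal G(Bd_2+Ew)$ we get $\langle v,y\rangle=\langle B^T\lambda,d_2\rangle+\|w\|_Q^2$. By the Cauchy–Schwarz inequality,

$$
\|w\|_Q^2=\langle v,y\rangle-\langle B^T\lambda,d_2\rangle\le\rho\,\big(\|y\|^2+\eta\|d_2\|^2\big)^{1/2}\le\theta\rho\,\|w\|_Q .
$$

Hence $\|w\|_Q\le\theta\rho$, and

$$
\langle v,\mathcal Mv\rangle=\|v\|^2-\langle\lambda,S\lambda\rangle=\rho^2-\|w\|_Q^2\ge(1-\theta^2)\|v\|^2. \qquad\blacksquare
$$

*Remark 1.* The signal $d_2$ enters only through a norm bound. It therefore does not matter whether $d_2$ depends on $w$ causally, linearly, or continuously.

The second lemma turns coercivity into a matrix. For symmetric $P$, write

$$
\operatorname{Ric}(P)=A^TP+PA+\bar C^T\bar C+PSP .
$$

**Lemma 2.** *If $\mathcal M$ is coercive, then the symmetric positive semi-definite matrix*

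$$
P=\mathcal O^*\mathcal M^{-1}\mathcal O \tag{8}
$$

*satisfies $\operatorname{Ric}(P)=0$, and $A+SP$ is Hurwitz.*

*Proof.* Consider the Hamiltonian system

$$
\dot x=Ax+S\lambda,\qquad \dot\lambda=-A^T\lambda-\bar C^T\bar Cx. \tag{9}
$$

By variation of constants and the uniqueness statement after (6), a pair $(x,\lambda)$ is an $\mathcal L_2$ solution of (9) with $x(0)=\xi$ if and only if, for some $v\in\mathcal L_2$,

$$
\lambda=\mathcal G^*v,\qquad x=e^{A(\cdot)}\xi+\mathcal TS\lambda,\qquad v=\bar Cx .
$$

When the first two equations are substituted into the third, it becomes $\mathcal Mv=\mathcal O\xi$. Thus each $\xi\in\mathbb R^n$ gives exactly one $\mathcal L_2$ solution. By (5), this solution has

$$
\lambda(0)=\mathcal O^*v=P\xi=Px(0).
$$

For each $t\ge0$, the shifted pair $(x(t+\cdot),\lambda(t+\cdot))$ is again an $\mathcal L_2$ solution of (9). Therefore $\lambda(t)=Px(t)$ for all $t\ge0$.

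The first equation of (9) now reads $\dot x=(A+SP)x$. Since $x\in\mathcal L_2$ and $x(0)=\xi$ is arbitrary, $A+SP$ is Hurwitz. The second equation, evaluated at $t=0$, gives

$$
P(A+SP)\xi=-(A^TP+\bar C^T\bar C)\xi
$$

for every $\xi$, which is $\operatorname{Ric}(P)=0$. $\blacksquare$

To state the result in the form used in [1], let

$$
C=\operatorname{col}(\bar C,0),\qquad D=\operatorname{col}(0,I),\qquad R=\operatorname{diag}(I,\eta I),
$$

so that $C^TRC=\bar C^T\bar C$ and $D^TRD=\eta I$.

**Theorem 1.** *Let $A_1$ and $A_2$ be Hurwitz, and let $\gamma,\delta>0$. The following statements are equivalent.*

**(a)** $\boldsymbol\Sigma_1\preccurlyeq_{\gamma,\delta}\boldsymbol\Sigma_2$.

**(b)** *For some $\eta,\mu>0$, the operator $\mathcal M$ is coercive.*

**(c)** *For some $\eta,\mu>0$, the ARE*

$$
A^TP+PA+C^TRC+PEQ^{-1}E^TP-PB(D^TRD)^{-1}B^TP=0 \tag{10}
$$

*has a solution $P\succeq0$ for which $A-B(D^TRD)^{-1}B^TP+EQ^{-1}E^TP$ is Hurwitz.*

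**(d)** *For some $\eta,\mu>0$, there are $X\succ0$ and $\Pi$ with*

$$
\begin{bmatrix}
AX+B\Pi+(AX+B\Pi)^T&E&(CX+D\Pi)^T\\
E^T&-Q&0\\
CX+D\Pi&0&-R^{-1}
\end{bmatrix}\prec0. \tag{11}
$$

**(e)** *There are $X\succ0$ and $\Pi$ with*

$$
\begin{bmatrix}
AX+B\Pi+(AX+B\Pi)^T&\bar E&X\bar C^T\\
\bar E^T&-\bar Q&0\\
\bar CX&0&-I
\end{bmatrix}\prec0. \tag{12}
$$

*Moreover, (a)–(d) hold for the same pairs $(\eta,\mu)$. For any solution of (11), the matrix $A+B\Pi X^{-1}$ is Hurwitz, and the feedback $d_2=\Pi X^{-1}x$ achieves (2) for some $\varepsilon>0$.*

The equivalences of (a) with (c), (d), and (e) are Theorems 1, 2, and 3 of [1], respectively. Inequality (11) is an LMI in $X$, $\Pi$, $\tilde\eta=1/\eta$, and $\tilde\mu=\mu$, which are the variables used there.

*Proof.* We prove (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (a) with $\eta$ and $\mu$ fixed, and then (d) ⇔ (e).

Statement (c) says that $P\succeq0$, $\operatorname{Ric}(P)=0$, and $A+SP$ is Hurwitz. So (a) ⇒ (b) is Lemma 1, and (b) ⇒ (c) is Lemma 2. For the remaining steps, note that $CX+D\Pi=\operatorname{col}(\bar CX,\Pi)$. By a Schur complement, (11) is equivalent to

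$$
AX+XA^T+B\Pi+\Pi^TB^T+X\bar C^T\bar CX+\eta\Pi^T\Pi+EQ^{-1}E^T\prec0. \tag{13}
$$

*(c) ⇒ (d).* As $A+SP$ is Hurwitz, there is $Y\succ0$ with $(A+SP)^TY+Y(A+SP)=-I$. For small $\tau>0$, the matrix $K=P+\tau Y\succ0$ satisfies

$$
\operatorname{Ric}(K)=-\tau I+\tau^2YSY\prec0 .
$$

With $X=K^{-1}$ and $\Pi=-\eta^{-1}B^T$, the left-hand side of (13) equals $X\operatorname{Ric}(K)X\prec0$.

*(d) ⇒ (a).* Since (13) is strict, it remains true with $Q$ replaced by $Q_\varepsilon=Q-\varepsilon I\succ0$ for some small $\varepsilon>0$. Put $K=X^{-1}$ and $F=\Pi K$. Multiplying on both sides by $K$ gives

$$
(A+BF)^TK+K(A+BF)+\bar C^T\bar C+\eta F^TF+KEQ_\varepsilon^{-1}E^TK\prec0 .
$$

In particular, $A+BF$ is Hurwitz by Lyapunov's theorem. Let $w\in\mathcal L_2$, and apply $d_2=Fx$ in (3). Then $x,d_2\in\mathcal L_2$, and almost everywhere

$$
\frac{\mathrm d}{\mathrm dt}\big(x^TKx\big)+|y|^2+\eta|d_2|^2\le2x^TKEw-x^TKEQ_\varepsilon^{-1}E^TKx\le|w|_{Q_\varepsilon}^2 .
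$$

Integrate over $[0,T]$, use $x(0)=0$ and $K\succ0$, and let $T\to\infty$. The result is (4).

*(d) ⇔ (e).* We have $EQ^{-1}E^T=\bar E\bar Q^{-1}\bar E^T+\mu^{-1}\hat E\hat E^T$. By a Schur complement, (12) is therefore equivalent to (13) with the term

$$
\eta\Pi^T\Pi+\mu^{-1}\hat E\hat E^T
$$

deleted. This term is positive semi-definite, so (13) implies (12). For fixed $\Pi$, it tends to zero as $\eta\to0$ and $\mu\to\infty$. Hence (12) implies (13) for small $\eta$ and large $\mu$. $\blacksquare$

*Remark 2.* Written out, (7) is

$$
\mathcal M=I+\eta^{-1}(\mathcal GB)(\mathcal GB)^*-(\mathcal GE)Q^{-1}(\mathcal GE)^* .
$$

Thus (b) is a continuous-time, strict version of the criterion in [10], [13]. The order of the factors is what keeps Lemma 2 short. With the adjoints on the right, the equation $\mathcal Mv=\mathcal O\xi$ is exactly the boundary value problem for (9) with prescribed $x(0)$.

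## IV. Illustrative Example

Let $\beta\in\mathbb R$, and consider the scalar systems

$$
\boldsymbol\Sigma_1:\ \dot x_1=-x_1+u_1+2d_1,\qquad \boldsymbol\Sigma_2:\ \dot x_2=-x_2+u_2+\beta d_2,
$$

with $y_i=x_i$. The case $\beta=1$ appears in [1, Remark 1]. Let $\mathcal T_0$ denote convolution with $e^{-t}$, an operator of norm one on $\mathcal L_2$. Then

$$
\mathcal M=I-\sigma\,\mathcal T_0\mathcal T_0^*,\qquad \sigma=\bar CS\bar C^T=\frac{2}{2\gamma+\delta}+\frac4\mu-\frac{\beta^2}{\eta},
$$

so $\mathcal M$ is coercive exactly when $\sigma<1$. By Theorem 1, if $\beta\ne0$, similarity holds for all $\gamma,\delta>0$. If $\beta=0$, it holds if and only if $2\gamma+\delta>2$.

Suppose $\sigma<1$, and put $b=\sqrt{1-\sigma}$. Direct integration shows that $\mathcal M$ maps $e^{-bt}$ to $e^{-t}$. Formula (8) therefore gives

$$
P=\frac1{1+b}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

One checks that $\operatorname{Ric}(P)=0$ and that $A+SP$ has eigenvalues $-1$ and $-b$. Here $P$ is singular, which illustrates why it is perturbed to $P+\tau Y$ before being inverted.

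## V. Conclusion

For stable continuous-time linear systems, we proved the Riccati and LMI characterizations of (γ,δ)-similarity from [1] through one cycle of implications. Necessity of the Riccati condition, which is the long part of the original proof, was reduced to a Cauchy–Schwarz estimate and the inversion of one coercive operator. The argument also expresses the Riccati solution as $\mathcal O^*\mathcal M^{-1}\mathcal O$. Stability is used to make $\mathcal G$ and $\mathcal O$ bounded and to single out the solution of (6), so an extension to unstable systems would require an additional step.
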